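# A short proof of convergence for the shrinking projection method with nonsummable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Ibaraki and Kajiba on the shrinking projection method with errors. They concern mappings of type (P), (Q) and (R) that have a fixed point and are defined on a bounded subset of a smooth, uniformly convex Banach space (uniformly smooth for types (Q) and (R)). We compare the iterates with a single point, the generalized projection of the anchor onto the intersection of all the shrinking sets. Neither Mosco convergence nor the sequence of exact projections is needed. In the residual estimates for types (Q) and (R), the outermost modulus of convexity must be valid on a ball containing the images of the iterates. Such a choice is always possible, and an example shows that for type (Q) the requirement cannot be dropped.

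*2010 Mathematics Subject Classification.* Primary 47H09; Secondary 47H05, 47J25.

*Key Words and Phrases.* Shrinking projection method, generalized projection, nonsummable errors, firmly nonexpansive mapping.

## 1. Introduction

A mapping $T$ on a subset of a real Hilbert space is firmly nonexpansive when
$$\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0$$
throughout its domain. Metric projections and resolvents of maximal monotone operators have this property. In a Banach space the duality mapping can be inserted into the inequality in three ways, which gives the mappings of type (P), (Q) and (R) [2]. The method we study for approximating their fixed points goes back to the following result.

**Theorem 1.1** (Takahashi–Takeuchi–Kubota [15]). *Let $C$ be a closed convex subset of a Hilbert space $H$ and let $T:C\to C$ be nonexpansive with nonempty fixed point set $F(T)$. Write $P_K$ for the metric projection onto $K$. Given $u\in H$ and $0\le\alpha_n\le a<1$, put $C_1=C$ and*
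$$x_n=P_{C_n}u,\qquad C_{n+1}=\{z\in C_n:\|\alpha_nx_n+(1-\alpha_n)Tx_n-z\|\le\|x_n-z\|\}.$$
*Then $x_n\to P_{F(T)}u$.*

Kimura and Takahashi [11] treated this method in Banach spaces by means of Mosco convergence, and Kimura [10] allowed nonsummable errors in the projections. For mappings of type (P), (Q) and (R), such errors were studied by Ibaraki and Kimura [7] and, with the generalized projection, by Ibaraki and Kajiba [6]. Ibaraki and Saejung [9] extended both papers to cutter type mappings. A different model of errors, Takeuchi's allowable ranges, is treated in [5].

The proofs in [6] run the exact projections $\pi_n$ of $u$ onto $C_n$ alongside the iterates $x_n$. They obtain the convergence of $\{\pi_n\}$ from a theorem on Mosco limits [8], estimate $\|x_n-\pi_n\|$ through convex combinations, and pass from $\pi_n$ to $\pi_{n+1}$. The limit is then identified by theorems on asymptotic fixed points [3, 13]. A Cauchy argument, as in [16], can replace the Mosco theorem, but it still works with $\{\pi_n\}$.

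In this paper we prove Theorems 3.1, 4.1 and 5.1 of [6] without this auxiliary sequence. Let $p$ be the generalized projection of $u$ onto $\bigcap_nC_n$. Since $p\in C_n$, the error criterion compares $x_n$ directly with $p$ (Lemma 2.3). Since $p\in C_{n+1}$, the same comparison controls $x_n-Tx_n$. Lemma 2.3 is a Banach space version, with errors, of a Hilbert space argument of Martinez-Yanes and Xu [14]. The reduction of type (R) to type (Q) is taken from [2, 6].

Only the abstract of [9] was available to us. It describes a proof based on two inequalities for projections and on Kimura's idea. Our step-by-step comparison is therefore with [6], and we claim no priority for the sharper estimate in Theorem 5.1.

One point about the statements needs care. The estimates in [6] involve a modulus $\underline g_r$ for a ball $B_r$ containing the domain of $T$.

- We obtain all three convergence assertions, and the estimate for type (P), exactly as stated there.
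- For types (Q) and (R), the proofs in [6] apply $\underline g_r$ to the pair $x_n,Tx_n$, although $Tx_n$ need not lie in $B_r$. We obtain the estimates of [6] with no additional hypothesis on $T$ when $\underline g_r$ is chosen as the restriction of a modulus for $B_{3r}$. We obtain them for every $\underline g_r$ when $\{Tx_n\}\subset B_r$.

Section 7, which the proofs do not use, shows that the estimate for type (Q) can be false if neither condition holds. We leave the corresponding question for type (R) open.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a smooth and uniformly convex real Banach space, and $B_r=\{x\in E:\|x\|\le r\}$. The normalized duality mapping $J:E\to E^*$ is a bijection, and $J^{-1}$ is the duality mapping of $E^*$. We have $\langle x-y,Jx-Jy\rangle>0$ for $x\ne y$. If $E$ is also uniformly smooth, then $E^*$ is uniformly smooth and uniformly convex, and $J$ and $J^{-1}$ are norm continuous.

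Put $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Directly from the definition,
$$(\|x\|-\|y\|)^2\le V(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
$$V(x,y)=V(x,z)+V(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
The corresponding function $V_*$ on $E^*$ satisfies $V_*(Jx,Jy)=V(y,x)$. We write $V(K,u)=\inf_{z\in K}V(z,u)$ and $V(u,K)=\inf_{z\in K}V(u,z)$.

If $K$ is nonempty, closed and convex, then $V(\cdot,u)$ has a unique minimizer $p=\Pi_Ku$ on $K$, the generalized projection [1]. It is characterized among the points of $K$ by the first-order condition
$$\langle z-p,Jp-Ju\rangle\ge0\qquad(z\in K).\tag{2.3}$$
If $JK$ is nonempty, closed and convex, the sunny generalized nonexpansive retraction onto $K$ is $R_K=J^{-1}\Pi_{JK}J$ [12]. This formula serves only to name the limit in Section 5.

A mapping $T:C\to E$ is of type (P), (Q) or (R) if, respectively,
$$\langle Tx-Ty,\ J(x-Tx)-J(y-Ty)\rangle\ge0,\tag{P}$$
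$$\langle Tx-Ty,\ (Jx-JTx)-(Jy-JTy)\rangle\ge0,\tag{Q}$$
$$\langle (x-Tx)-(y-Ty),\ JTx-JTy\rangle\ge0\tag{R}$$
for all $x,y\in C$. Its fixed point set is denoted by $F(T)$.

**Lemma 2.1.** *If $T:C\to E$ is of type (P), then*
$$F(T)=\{z\in C:\langle Tx-z,J(x-Tx)\rangle\ge0\text{ for all }x\in C\}.$$
*The same holds for type (Q), with $Jx-JTx$ in place of $J(x-Tx)$. In particular, in both cases $F(T)$ is closed and convex if $C$ is.*

*Proof.* For the inclusion $\subset$, take $y=z$ in (P) or (Q). For $\supset$, take $x=z$. □

The moduli in the statements come from the following theorem. Write
$$D_\alpha(x,y)=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\|\alpha x+(1-\alpha)y\|^2 .$$

**Theorem 2.2** (Xu [17]). *For $r>0$ there is a continuous, strictly increasing, convex function $\underline g_r$ on $[0,2r]$, vanishing at $0$, such that*
$$D_\alpha(x,y)\ge\alpha(1-\alpha)\,\underline g_r(\|x-y\|)\qquad(x,y\in B_r,\ \alpha\in[0,1]).$$
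*If $E$ is uniformly smooth, there is a function $\overline g_r$ of the same kind satisfying the reverse inequality.*

Since $D_\alpha(x,y)/\alpha\to V(x,y)$ as $\alpha\downarrow0$, we get the known inequalities (cf. [6, 7])
$$\underline g_r(\|x-y\|)\le V(x,y)\le\overline g_r(\|x-y\|)\qquad(x,y\in B_r),\tag{2.4}$$
the second one for uniformly smooth $E$. For such $E$, the same argument in $E^*$ gives
$$\underline g_r^*(\|Jx-Jy\|)\le V(x,y)\le\overline g_r^*(\|Jx-Jy\|)\qquad(x,y\in B_r).\tag{2.5}$$
In Sections 3–5 these four symbols may denote any continuous, strictly increasing functions on $[0,2r]$ that vanish at $0$ and satisfy the respective inequalities. An estimate containing inverse functions is asserted whenever its right-hand side is defined.

From now on, $u\in E$ is arbitrary, $\{\delta_n\}$ is a nonnegative sequence, and $\delta_0=\limsup_n\delta_n$. The next lemma is the main step.

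**Lemma 2.3.** *Let $C_1\supset C_2\supset\cdots$ be bounded closed convex sets with $C_0=\bigcap_{n\ge1}C_n\neq\varnothing$, and put $p=\Pi_{C_0}u$. If $x_n\in C_n$ and $V(x_n,u)\le V(C_n,u)+\delta_n$ for $n\ge2$, then*
$$\limsup_{n\to\infty}V(x_n,p)\le\delta_0 .$$

*Proof.* As $p\in C_n$, we have $V(x_n,u)\le V(p,u)+\delta_n$. By (2.2), this reads
$$V(x_n,p)\le\delta_n-2\langle x_n-p,Jp-Ju\rangle .$$
Choose a subsequence along which the last pairing tends to its lower limit and $x_n$ converges weakly, say to $z$. Each $C_m$ is weakly closed and contains a tail of $\{x_n\}$, so $z\in C_0$. The lower limit is thus $\langle z-p,Jp-Ju\rangle$, which is nonnegative by (2.3). □

## 3. Approximation theorem for type (P)

**Theorem 3.1.** *Let $E$ be smooth and uniformly convex, let $C\subset B_r$ be closed and convex, and let $T:C\to E$ be of type (P) with $F(T)\ne\varnothing$. Starting from $x_1\in C_1=C$, put*
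$$C_{n+1}=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\}$$
*and choose any $x_{n+1}\in C_{n+1}$ with $V(x_{n+1},u)\le V(C_{n+1},u)+\delta_{n+1}$. Then*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\underline g_r^{-1}(\delta_0).$$
*If $\delta_0=0$, then $x_n\to\Pi_{F(T)}u$ strongly.*

*Proof.* The sets $C_n$ are closed and convex, and they contain $F(T)$ by Lemma 2.1. Hence the iteration is well defined and Lemma 2.3 applies. With $C_0$ and $p$ as in that lemma, (2.4) gives
$$\limsup_{n\to\infty}\|x_n-p\|\le\underline g_r^{-1}(\delta_0).\tag{3.1}$$
Since $p\in C_{n+1}$, we have $\|x_n-Tx_n\|^2\le\langle x_n-p,J(x_n-Tx_n)\rangle$. So $\|x_n-Tx_n\|\le\|x_n-p\|$, and the estimate follows.

If $\delta_0=0$, then $x_n\to p$ and $Tx_n\to p$. Taking $(x,y)=(x_n,p)$ in (P) and letting $n\to\infty$ gives $-\|p-Tp\|^2\ge0$. Thus $p\in F(T)\subset C_0$. As $p$ minimizes $V(\cdot,u)$ on $C_0$, we conclude that $p=\Pi_{F(T)}u$. □

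## 4. Approximation theorem for type (Q)

**Theorem 4.1.** *Let $E$ be uniformly smooth and uniformly convex, let $C\subset B_r$ be closed and convex, and let $T:C\to E$ be of type (Q) with $F(T)\ne\varnothing$. Starting from $x_1\in C_1=C$, put*
$$C_{n+1}=\{z\in C_n:\langle Tx_n-z,Jx_n-JTx_n\rangle\ge0\}$$
*and choose any $x_{n+1}\in C_{n+1}$ with $V(x_{n+1},u)\le V(C_{n+1},u)+\delta_{n+1}$. Then $\{Tx_n\}\subset B_{3r}$ and*
$$\limsup_{n\to\infty}V(Tx_n,x_n)\le\overline g_r(\underline g_r^{-1}(\delta_0)).\tag{4.1}$$
*For every $\rho\ge r$ with $\{Tx_n\}\subset B_\rho$, in particular for $\rho=3r$,*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\underline g_\rho^{-1}(\overline g_r(\underline g_r^{-1}(\delta_0))).\tag{4.2}$$
*If $\delta_0=0$, then $x_n\to\Pi_{F(T)}u$ strongly.*

*Proof.* As before, $F(T)\subset C_0$ and (3.1) holds for $p=\Pi_{C_0}u$. Since $p\in C_{n+1}$, identity (2.2) gives
$$V(Tx_n,x_n)\le V(p,x_n)-V(p,Tx_n)\le V(p,x_n).$$
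By (2.1), it follows that $(\|Tx_n\|-\|x_n\|)^2\le4r^2$, so $Tx_n\in B_{3r}$. By (2.4),
$$\underline g_\rho(\|x_n-Tx_n\|)\le V(Tx_n,x_n)\le\overline g_r(\|x_n-p\|).$$
Together with (3.1), this proves (4.1) and (4.2).

If $\delta_0=0$, then $x_n\to p$ and $Tx_n\to p$, so $Jx_n-JTx_n\to0$. Taking $(x,y)=(x_n,p)$ in (Q) and letting $n\to\infty$ gives $\langle p-Tp,Jp-JTp\rangle\le0$. Hence $p\in F(T)\subset C_0$, and $p=\Pi_{F(T)}u$. □

**Remark 4.2.** The estimate in [6, Theorem 4.1] is (4.2) with $\underline g_r$ in place of $\underline g_\rho$. If $\{Tx_n\}\subset B_r$, it is the case $\rho=r$. In general, take $\underline g_{3r}$ from Theorem 2.2 and let $\underline g_r$ be its restriction to $[0,2r]$. This function satisfies Theorem 2.2 for $B_r$ and depends only on $E$ and $r$. Its inverse agrees with $\underline g_{3r}^{-1}$ wherever it is defined. With this choice, the case $\rho=3r$ gives the estimate of [6] for every $T$.

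## 5. Approximation theorem for type (R)

**Theorem 5.1.** *Let $E$ be uniformly smooth and uniformly convex, let $C\subset B_r$ be such that $JC$ is closed and convex, and let $T:C\to E$ be of type (R) with $F(T)\ne\varnothing$. Starting from $x_1\in C_1=C$, put*
$$C_{n+1}=\{z\in C_n:\langle x_n-Tx_n,JTx_n-Jz\rangle\ge0\}$$
*and choose any $x_{n+1}\in C_{n+1}$ with $V(u,x_{n+1})\le V(u,C_{n+1})+\delta_{n+1}$. Then $\{Tx_n\}\subset B_{3r}$. For every $\rho\ge r$ with $\{Tx_n\}\subset B_\rho$, and with $h=\overline g_r^*\circ(\underline g_r^{*})^{-1}$,*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le\underline g_\rho^{-1}(h(\delta_0)).\tag{5.1}$$
*If $\delta_0=0$, then $x_n\to R_{F(T)}u$ strongly.*

*Proof.* Condition (R) for $T$ is condition (Q) for $T^*=JTJ^{-1}:JC\to E^*$, and $F(T^*)=JF(T)$. Since $V_*(Jz,Ju)=V(u,z)$, the points $Jx_n$ and the sets $JC_n$ follow the iteration of Theorem 4.1 for $T^*$ with anchor $Ju$. That theorem gives $\|Tx_n\|=\|T^*Jx_n\|\le3r$, and (4.1) becomes
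$$\limsup_{n\to\infty}V(x_n,Tx_n)\le h(\delta_0).$$
Now (2.4) on $B_\rho$ yields (5.1). If $\delta_0=0$, then $Jx_n\to\Pi_{JF(T)}Ju$, and the continuity of $J^{-1}$ gives $x_n\to R_{F(T)}u$. □

**Remark 5.2.** The bound in [6, Theorem 5.1] is $\underline g_r^{-1}(h(h(\delta_0)))$. Taking $y=-x$ in (2.5) shows that $\underline g_r^*\le\overline g_r^*$, so $h(t)\ge t$. Hence (5.1) implies that bound in both situations of Remark 4.2.

## 6. Deduced results

In a Hilbert space, $V(x,y)=\|x-y\|^2$, and $t^2$ serves as every modulus on every ball. Theorem 3.1, with $r$ large, gives the following.

**Corollary 6.1.** *Let $T$ be a firmly nonexpansive mapping from a bounded closed convex subset $C$ of a Hilbert space $H$ into $H$, with $F(T)\neq\varnothing$. The iteration of Theorem 3.1 satisfies $\limsup_n\|x_n-Tx_n\|\le\sqrt{\delta_0}$. If $\delta_0=0$, it converges strongly to $P_{F(T)}u$.*

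Next, let $A\subset E\times E^*$ and $B\subset E^*\times E$ be maximal monotone operators that have zeros and whose domains lie in the balls of radius $r$. For $\lambda>0$, the resolvents
$$P_\lambda=(I+\lambda J^{-1}A)^{-1},\qquad Q_\lambda=(J+\lambda A)^{-1}J,\qquad R_\lambda=(I+\lambda BJ)^{-1}$$
are of type (P), (Q) and (R), with fixed point sets $A^{-1}0$, $A^{-1}0$ and $(BJ)^{-1}0$. The sets $\overline{D(A)}$ and $\overline{D(B)}$ are convex (see [2, 6] for these facts). The resolvents take their values in $D(A)$ or $J^{-1}D(B)$, hence in $B_r$. We therefore recover Theorems 6.2–6.4 of [6] for every choice of the moduli.

**Corollary 6.2.** *Theorem 3.1 applies to $P_\lambda$ on $\overline{D(A)}$. If $E$ is uniformly smooth, Theorems 4.1 and 5.1 apply with $\rho=r$ to $Q_\lambda$ on $\overline{D(A)}$ and to $R_\lambda$ on $J^{-1}\overline{D(B)}$. When $\delta_0=0$, the respective limits are $\Pi_{A^{-1}0}u$, $\Pi_{A^{-1}0}u$ and $R_{(BJ)^{-1}0}u$.*

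## 7. An example concerning the radius

We show that (4.2) can fail with $\rho=r$ when $Tx_n\notin B_r$, even for moduli satisfying Theorem 2.2.

*The space.* On a probability space, take independent events $S,A_1,A_2,\dots$ with $\mathbb P(S)=1/100$ and $\mathbb P(A_n)=1/40$. Put $Z_n=A_n\setminus S$ and
$$x_n=\begin{cases}1&\text{on }S,\\0&\text{on }Z_n,\\40/39&\text{elsewhere,}\end{cases}\qquad y=\begin{cases}110&\text{on }S,\\1/100&\text{elsewhere.}\end{cases}$$
Then $\mathbb Ex_n=1$, $\mathbb Ey=1.1099$ and $\|x_n-y\|_1>2.07$.

Let $E=L^s$ with $1<s<2$, so that $Jx=\|x\|_s^{2-s}x^{s-1}$ for $x\ge0$. The numbers
$$\gamma=\langle y-1,Jx_n-Jy\rangle,\qquad\delta=V(x_n,1)=\|x_n\|_s^2-1$$
do not depend on $n$. As $s\downarrow1$, we have $Jx_n\to1-\mathbf 1_{Z_n}$ and $Jy\to\mathbb Ey$ uniformly. Hence
$$\gamma\to0.99\,\mathbb P(Z_n)-0.1099^2>0,\qquad\frac{\delta}{s-1}\to2\,\mathbb E[x_n\log x_n]=1.98\log\frac{40}{39}<0.24^2 .$$
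Put $r=1.01$, and fix $s$ so close to $1$ that $\gamma>0$, $\delta\le0.24^2(s-1)$ and $\|x_n\|_s\le r$.

*The iteration.* Let $C=B_r$, $u=1$ and $\delta_n=\delta$. Let $T$ be the restriction to $C$ of the generalized projection onto the segment joining $1$ and $y$. Adding two instances of (2.3) shows that $T$ is of type (Q), and $u\in F(T)$. Since $\gamma>0$, (2.3) also gives $Tx_n=y$.

For $m>n$ we have $\mathbb E[x_m\mid S,A_n]=1$, so $\langle y-x_m,Jx_n-Jy\rangle=\gamma>0$. Thus $x_m\in C_m$ and $V(x_m,u)=\delta_m$. So $\{x_n\}$ follows the iteration of Theorem 4.1, and $\|x_n-Tx_n\|_s>2.07>2r$ for all $n$.

*The moduli.* Since $\|\cdot\|^2$ is $2r$-Lipschitz on $B_r$, the function $\overline g_r(t)=4rt$ satisfies Theorem 2.2. For the lower modulus we use the inequality
$$D_\alpha(v,w)\ge(s-1)\alpha(1-\alpha)\|v-w\|_s^2,$$
valid in $L^s$ for $1<s\le2$ [4, 17].

If $v,w\in B_r$ and $\|v-w\|\to2r$, then $\|v\|,\|w\|\to r$, and $\|v+w\|\to0$ by uniform convexity. So there is $\tau\in\,]0,2r[$ such that $D_{1/2}(v,w)\ge1/2$ whenever $v,w\in B_r$ and $\|v-w\|\ge\tau$. For these pairs, concavity in $\alpha$ gives $D_\alpha(v,w)\ge\alpha(1-\alpha)$. Therefore
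$$\underline g_r(t)=\max\Big\{(s-1)t^2,\ \frac{t-\tau}{2r-\tau}\Big\}$$
satisfies Theorem 2.2.

Now $\underline g_r^{-1}(\delta)\le0.24$, so $\overline g_r(\underline g_r^{-1}(\delta))<1\le\underline g_r(2r)$. The number $\underline g_r^{-1}(\overline g_r(\underline g_r^{-1}(\delta)))$ is thus defined and at most $2r$, while every residual exceeds $2.07$.
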